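# A Hard Phase Transition for Tree Search in NK Landscapes with Growing Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the uniform probability model of NK landscapes, each of $n$ local functions reads $k+1$ of $n$ binary variables, and each table entry is zero with probability $p$. For fixed $k$ the phase transition is known to be easy. We study $k\to\infty$ with $k=o(n)$, and show that solubility has a sharp threshold at $p=\min\{1/2,\,n^{-1/2^{k+1}}\}$.

Our main result concerns the cost of proving insolubility when $p$ is bounded away from 1 and $k^3np^{2^{k+1}}\to0$. Fix, independently of the table entries, a family of at most $2^s$ subsets of the search space, where $4n\le s\le n2^{k+1}$. Put $\theta=\log_2(s/n)/(k+1)$. With high probability, every partition of the space into members of the family, each ruled out by $o(n)$ local functions, has at least $2^{(1-\theta-o(1))n}$ parts. A suitable family attains this exponent on all insoluble instances.

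As a consequence, for constants $0<c<C$, the model generates unsatisfiable formulas with $O(n^{C+1})$ clauses whose tree-like refutations need $2^{(1-c/C-o(1))n}$ lines if each line has at most $n^c$ symbols. This holds for any fixed language of lines and any sound rules with at most two premises, and so covers tree-like Frege proofs of that line size.

## 1. Introduction

Kauffman's (1989) NK landscape is a sum of $n$ random lookup tables, each of which reads one variable and $k$ of its neighbors. It is a standard source of test problems for search algorithms. Gao and Culberson (2002) asked whether its typical instances are actually hard. For fixed $k$ they proved that the decision version is easy in their uniform probability model. In their fixed ratio model with $k=2$, they found a 2-SAT sub-problem that certifies insolubility above an explicit bound. Choi, Jung, and Kim (2008) proved that instances below this bound are soluble with positive probability.

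Gao and Culberson left open the optimization version, and asked whether an algorithm could recognize approximate components of a landscape and exploit them. They also regretted that the model with restricted $k$ does not supply hard test problems. These remarks raise a common question: is there any good way to split a random NK landscape into cases that can be settled locally?

In this paper, we answer that question for $k\to\infty$ with $k=o(n)$. We first locate the threshold of the uniform probability model. While the table size $2^{k+1}$ is at most $\log_2 n$, the transition is caused by a table that is identically zero. Once the table size exceeds $(1+\varepsilon)\log_2n$, the transition is at $p=1/2$ and is hard in the following sense. Let a search divide the space into arbitrary cases, each described by $s$ bits in a fixed language, and let it discard a case by exact reasoning about any $o(n)$ tables. For $4n\le s\le n2^{k+1}$, it needs at least

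$$2^{(1-\theta-o(1))n}\ \text{ cases},\qquad \theta=\frac{\log_2(s/n)}{k+1}.$$

This is the cost of the obvious strategy, which fixes variables until the remaining tables fit into $s$ bits. In particular, if $k/\log n\to\infty$, a search tree of polynomial depth needs $2^{n-o(n)}$ leaves even when it branches on arbitrary circuits of polynomial size. We prove a corresponding bound for branch and bound on real-valued landscapes.

Growing parameters have been used before to obtain exact thresholds and hard instances (Frieze & Wormald, 2005; Xu & Li, 2006). Lower bounds of the form $2^{(1-\varepsilon)n}$ are known for tree-like resolution (Pudlák & Impagliazzo, 2000), regular and nearly regular resolution (Beck & Impagliazzo, 2013; Bonacina & Talebanfard, 2017), and depth-$n$ resolution over parities (Efremenko & Itsykson, 2025). Those results hold at constant clause width, and most go beyond trees, but their lines are clauses or parity clauses. Communication complexity gives weaker exponents for trees whose lines have cheap protocols (Impagliazzo, Pitassi, & Urquhart, 1994; Göös & Pitassi, 2018).

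The closest work is that of de Rezende, Engström, Ghannane, and Risse (2026). They treat arbitrary tree-like semantic systems of bounded line size, and prove superpolynomial lower bounds for random formulas slightly larger than the line size. For polynomial line size, our Corollary 4.2 gives $2^{\Omega(n)}$ in that regime. It gives $2^{(1-\varepsilon)n}$ when the formula size is a sufficiently large power of the line size.

We follow that work in weighing the cases by a signed measure and taking a union bound over all possible cases. Such measures come from de Rezende, Potechin, and Risse (2023) and from pseudo-calibration (Barak et al., 2019). The exact exponent comes from estimating the measure by a moment count of the kind Blei (1979) used for fractional Cartesian products.

Section 2 defines the model and the refutations. Section 3 estimates a truncated count of the solutions and deduces the threshold. Section 4 uses the same count to prove the main result and its consequences. Section 5 discusses the implications.

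## 2. NK Landscapes and their Refutations

An NK landscape is a function $f(x)=\sum_{i=1}^nf_i(x_i,\Pi(x_i))$ on $\{0,1\}^n$. The neighborhoods $\Pi(x_i)$ are independent, and each consists of $k$ variables drawn without replacement from those other than $x_i$. The *scope* of $f_i$ is $S_i=\{x_i\}\cup\Pi(x_i)$. We identify a local function with its index and write

$$K=k+1,\qquad M=2^K,\qquad N(J)=\bigcup_{i\in J}S_i\quad (J\subseteq[n]).$$

Throughout, $k=k(n)\to\infty$, $k=o(n)$, and $n$ is large. Logarithms are to base 2, and "whp" means with probability tending to 1.

**Definition 2.1** (Gao & Culberson, 2002). *In the uniform probability model $\overline N(n,k,p)$, each of the $nM$ table entries is independently 0 with probability $p$ and 1 otherwise. A set of local functions is soluble if they all equal 1 at some point. The instance is soluble if $[n]$ is.*

Replacing each zero entry by the clause that forbids it gives an equivalent $K$-SAT formula with at most $nM$ clauses.

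**Definition 2.2.** *A language of length $s$ is a family $\mathcal A$ of at most $2^s$ subsets of $\{0,1\}^n$. It may depend on the neighborhoods, but not on the table entries. A set $I\subseteq[n]$ refutes $A\subseteq\{0,1\}^n$ if every $x\in A$ has $f_i(x)=0$ for some $i\in I$. An $(\mathcal A,t)$-refutation is a partition of $\{0,1\}^n$ into members of $\mathcal A$, each refuted by a set of at most $t$ local functions. Its size is the number of parts.*

Only the language is fixed in advance. The partition may be chosen with full knowledge of the instance and with unlimited computation.

The expected number of identically zero tables is $np^M$. Our lower bounds assume slightly more than their absence:

$$p\le p_0\ \text{ for a constant }p_0<1,\qquad K^3np^M\to0. \tag{2.1}$$

Put $b=1/(1-p_0)$ and $g_i=f_i/(1-p)-1$. The entries of the tables $g_i$ are independent, with mean 0, variance $p/(1-p)\le b$, and absolute value at most $b$. For a set $A$ and a subcube $Q$, define

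$$g_J=\prod_{i\in J}g_i,\qquad W(A,J)=\sum_{x\in A}g_J(x),\qquad w_Q(J)=\frac{W(Q,J)}{|Q|}.$$

These sums are related to solubility by the identity

$$\sum_{J\subseteq I}g_J(x)=\prod_{i\in I}\frac{f_i(x)}{1-p}. \tag{2.2}$$

## 3. Analysis of the Solubility Threshold

By (2.2), summing $W(\{0,1\}^n,J)$ over all $J$ counts the solutions up to a positive factor. We will show that, after a few local functions have been satisfied and removed, the sum over the smaller sets $J$ is $2^{n-o(n)}$ or more. This remains true when the instance is insoluble. For $p$ below $1/2$ the larger sets contribute little, which gives the threshold. The lemmas of this section assume (2.1).

### 3.1 The Neighborhoods and a Moment Bound

**Lemma 3.1.** *Fix $0<\varepsilon<1$. The following hold whp.*

*(1) Every $J$ satisfies $|N(J)|\ge\min\{K|J|/4,\ n/200\}$.*

*(2) For every $J$ with $|J|\ge\varepsilon n$, all but at most $\varepsilon n$ variables lie in at least $(1-\varepsilon)K|J|/n$ of the scopes of $J$.*

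*Proof:* (1) Let $1\le j\le n/(25K)$ and $a=Kj/(4n)\le1/100$. The probability that some $j$ scopes lie in a set of $\lfloor an\rfloor$ variables is at most

$$\binom nj\Big(\frac ea\Big)^{an}a^{kj}\le\Big(\frac{eK}4\,e^{K/4}a^{3K/4-2}\Big)^j\le2^{-Kj}.$$

The sum over $j$ tends to 0. A larger $J$ contains a set of size $\lfloor n/(25K)\rfloor$, which already covers at least $n/200$ variables.

(2) If the statement fails for $J$, some set $V$ of $\lceil\varepsilon n\rceil$ variables has $\sum_{i\in J}|\Pi(x_i)\cap V|<(1-\varepsilon)K|J||V|/n$. For fixed $J$ and $V$, this is a sum of independent hypergeometric variables with total mean $(1-o(1))K|J||V|/n$. The Chernoff bound applies to such sums (Hoeffding, 1963), and gives probability at most $\exp(-\varepsilon^4Kn/10)$. There are at most $4^n$ pairs $(J,V)$. $\square$

For a random variable $X$ determined by the tables, write $\|X\|_q=(E|X|^q)^{1/q}$.

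**Lemma 3.2.** *Fix the neighborhoods, a set $A\subseteq\{0,1\}^n$, a set $J\subseteq[n]$ and an integer $m\ge1$. Let $\Psi$ be the largest size of a subset of $A$ that has at most $m$ distinct projections on each scope $S_i$, $i\in J$. Then*

$$\|W(A,J)\|_{2m}\le(2b)^{|J|}\sqrt{|A|\,\Psi}.$$

*Proof:* Given the tables, attach to each entry $g_i(y)$ an independent point $\zeta_i(y)$ of the complex unit circle, whose angle $\phi$ has density

$$\frac1{2\pi}\Big(1+\frac{g_i(y)}b\cos\phi\Big).$$

Its conditional mean is $g_i(y)/(2b)$. Since $Eg_i(y)=0$, the $\zeta_i(y)$ are unconditionally independent and uniform on the circle. Let

$$Z=\sum_{x\in A}\prod_{i\in J}\zeta_i(x|_{S_i}).$$

The factors of each product belong to different tables, so $W(A,J)=(2b)^{|J|}E[Z\mid\text{tables}]$. By Jensen's inequality, it is enough to prove that $E|Z|^{2m}\le(|A|\Psi)^m$.

Expanding $Z^m\overline Z^{\,m}$ shows that $E|Z|^{2m}$ counts the tuples $(x^1,\dots,x^m,y^1,\dots,y^m)\in A^{2m}$ whose two halves have the same multiset of projections on every $S_i$, $i\in J$. There are $|A|^m$ choices for the first half. Given it, consider the points of $A$ whose projection on every such $S_i$ occurs in the first half. There are at most $\Psi$ of them, and each $y^l$ must be one. $\square$

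We also need an exact second moment. Fix the neighborhoods, a subcube $Q$ whose set of free variables is $U$, and a collection $\mathcal J$ of subsets of $[n]$. The expectation of $g_J(x)g_{J'}(x')$ vanishes unless $J=J'$ and $x,x'$ agree on $N(J)$. Hence

$$E\Big(\sum_{J\in\mathcal J}w_Q(J)\Big)^2=\sum_{J\in\mathcal J}\Big(\frac p{1-p}\Big)^{|J|}2^{-|N(J)\cap U|}. \tag{3.1}$$

### 3.2 Small Sub-problems

**Lemma 3.3.** *Whp, every set of at most $n/K^{10}$ local functions is soluble.*

*Proof:* Consider a minimal insoluble set of size $t\le n/K^{10}$, and let $d_i$ be the number of variables that its member $f_i$ shares with the other members. Some assignment to these $d_i$ variables forces $f_i=0$, since otherwise a solution of the other members would extend. For $d$ given positions of a table, the probability of such an assignment is at most $\pi_d$, where $\pi_d=2^dp^{M/2^d}$ for $d\le2$ and $\pi_d=1$ for $d\ge3$.

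The $D=\sum d_i$ shared positions contain at most $D/2$ distinct variables. List the local functions in a uniformly random order, so that their main variables form a random permutation. For $t$ given places in the list, reveal the main variables and then the neighbors. Each is uniform on at least $n/2$ possibilities. So, for $D>0$, the probability that $D$ given positions contain at most $D/2$ variables is at most

$$\binom n{\lfloor D/2\rfloor}\Big(\frac Dn\Big)^D\le\Big(\frac{2eKt}n\Big)^{D/2}.$$

There are at most $K^{d_i}$ choices of positions in $f_i$. With $a=2eK^3t/n\le2eK^{-7}$, the expected number of minimal insoluble sets of size $t$ is therefore at most

$$\Big(\frac{en}t\sum_{d\ge0}\pi_da^{d/2}\Big)^t.$$

Inside the parentheses, the terms $d=0,1,2$ and the sum over $d\ge3$ contribute respectively

$$O(np^M),\qquad O\big((K^3np^M)^{1/2}\big),\qquad O(K^3p_0^{M/4}),\qquad O(K^3a^{1/2}).$$

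All four tend to 0 uniformly in $t$. Summing over $t\ge1$ proves the lemma. $\square$

When $K$ is small, some tables are badly unbalanced. The next lemma removes them by a closure argument in the style of Alekhnovich and Razborov (2003). It then applies Dobrushin's (1996) induction for polymer partition functions.

**Lemma 3.4.** *Suppose $K\le20\log n$, and put $r_0=n/K^2$. Whp there are a set $R\subseteq[n]$ and a subcube $Q$ such that*

*(1) $R$ omits at most $r_0$ local functions, and $Q$ fixes at most $r_0$ variables;*

*(2) every local function outside $R$ equals 1 on $Q$;*

*(3) $\sum_{J\subseteq R,\ |J|\le r_0}w_Q(J)\ge2^{-r_0}$.*

*Proof:* Call a variable *heavy* if it lies in more than $K^2$ scopes. This has probability at most $(ek/K^2)^{K^2}\le2^{-K}$. Join two local functions by an edge if they share a variable that is not heavy. In this graph, a vertex and its neighbors number at most $\Delta=K^3$. By the standard count of subtrees, a vertex lies in at most $(e\Delta)^j$ connected sets of size $j$.

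**Step 1: bad sets are rare.** Call a connected set $J$ of size $j$ *bad* if $|w_{Q'}(J)|>K^{-7j}$ for some subcube $Q'$ that leaves at least $Kj/8$ variables of $N(J)$ free. Fix the neighborhoods and a subcube $Q'$ with this many free variables. A point of $Q'$ is determined by its projections on the scopes of $J$ and its free coordinates outside $N(J)$. Thus Lemma 3.2 applies with $\Psi\le m^j|Q'|2^{-Kj/8}$, and $m=45$ gives

$$\|w_{Q'}(J)\|_{90}\le(14b)^j2^{-Kj/16}\le K^{-7j}2^{-Kj/30}.$$

Only the restriction of $Q'$ to $N(J)$ matters, and there are at most $3^{Kj}$ restrictions. By Markov's inequality, $J$ is bad with probability at most $3^{Kj}2^{-3Kj}\le2^{-Kj}$.

Let $V_0$ consist of the heavy variables and all variables of bad sets. Then $E|V_0|=O(nK^42^{-K})$, so whp $|V_0|\le n/K^{10}$. Assume this, together with Lemmas 3.1 and 3.3.

**Step 2: choice of $R$ and $Q$.** Let $I_0$ be a largest set satisfying

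$$|I_0|\le2r_0,\qquad |N(I_0)\setminus V_0|\le K|I_0|/8.$$

Lemma 3.1 gives $|N(I_0)|\ge K|I_0|/4$. Hence $|I_0|\le8|V_0|/K$, and $I_0$ is soluble. Put $R=[n]\setminus I_0$. Define $Q$ by fixing the variables of $V_0\cup N(I_0)$ according to a solution of $I_0$. At most $2|V_0|$ variables are fixed, so (1) and (2) hold.

Let $J\subseteq R$ with $1\le|J|\le r_0$. By the maximality of $I_0$, more than $K|J|/8$ variables of $N(J)$ are free in $Q$. In particular $N(J)\not\subseteq V_0$, so $J$ is not bad. If $J$ is connected, it follows that $|w_Q(J)|\le K^{-7|J|}$.

**Step 3: the sum.** For $J\subseteq R$, let $\tilde w(J)$ be the product of $w_Q$ over the components of $J$ if they all have size at most $r_0$, and 0 otherwise. Then $|\tilde w(J)|\le K^{-7|J|}$. Different components share no free variable, so $\tilde w(J)=w_Q(J)$ whenever $|J|\le r_0$.

Put $\Xi(I)=\sum_{J\subseteq I}\tilde w(J)$, so that $\Xi(\emptyset)=1$. We show by induction on $|I|$ that

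$$\Big|\frac{\Xi(I)}{\Xi(I\setminus\{i\})}-1\Big|\le\frac1\Delta\qquad(i\in I\subseteq R). \tag{3.2}$$

Write $J^+$ for $J$ together with its neighbors. Sorting the subsets of $I$ by the component of $i$ gives

$$\Xi(I)=\Xi(I\setminus\{i\})+\sum_{\substack{i\in J\subseteq I\\J\text{ connected}}}\tilde w(J)\,\Xi(I\setminus J^+).$$

By induction, $0<\Xi(I\setminus J^+)/\Xi(I\setminus\{i\})\le(1-1/\Delta)^{-\Delta|J|}\le4^{|J|}$. The left side of (3.2) is therefore at most $\sum_{j\ge1}(4e\Delta K^{-7})^j\le1/\Delta$, as required.

It follows that $\Xi(R)\ge(1-1/\Delta)^n\ge2^{-2r_0/K}$. The sum in (3) differs from $\Xi(R)$ by at most

$$\sum_{j>r_0}\binom njK^{-7j}\le\sum_{j>r_0}(eK^{-5})^j\le2^{-r_0}.$$

Since $r_0\to\infty$, we have $2^{-2r_0/K}-2^{-r_0}\ge2^{-r_0}$. $\square$

### 3.3 The Truncated Count and the Threshold

Fix a constant $0<\varepsilon_0\le1/2$ with $(eb/\varepsilon_0)^{\varepsilon_0}\le2^{1/400}$.

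**Lemma 3.5.** *Suppose either that $r=\lceil\alpha n\rceil$ for a constant $0<\alpha<\varepsilon_0$, or that $r=n$ and $p\le1/2-c$ for a constant $c>0$. Whp there are a set $R\subseteq[n]$ and a subcube $Q$, on which every local function outside $R$ equals 1, such that*

$$\sum_{J\subseteq R,\ |J|\le r}W(Q,J)\ge2^{n-o(n)}.$$

*Proof:* Work on the event of Lemma 3.1, and let

$$v_j=\Big(\frac p{1-p}\Big)^j\sum_{|J|=j}2^{-|N(J)|}.$$

For $1\le j\le\varepsilon_0n$ we have $\binom njb^j\le(ebn/j)^j\le2^{n/400}$. If $K>20\log n$ or $j>n/K^2$, we also have $(ebn/j)^j\le2^{Kj/8}$. For these $j$, Lemma 3.1(1) gives

$$v_j\le2^{-\min\{Kj/8,\ n/400\}}. \tag{3.3}$$

When $r=n$, use Lemma 3.1(2) with a constant $\varepsilon\le\varepsilon_0$ such that $2^\varepsilon<1+2c$. It gives

$$\sum_{j\ge\varepsilon n}v_j\le(1-p)^{-n}2^{-(1-\varepsilon)n}=2^{-\Omega(n)}. \tag{3.4}$$

**Case 1: $K>20\log n$.** Take $R=[n]$ and $Q=\{0,1\}^n$. By (3.3) and (3.4), $\sum_{1\le j\le r}v_j=o(1)$. Chebyshev's inequality and (3.1) show that whp $\sum_{|J|\le r}w_Q(J)\ge1/2$.

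**Case 2: $K\le20\log n$.** Let $r_0=n/K^2$. By (3.3) and (3.4), $\sum_{r_0<j\le r}v_j\le2n\,2^{-n/(8K)}$. For any fixed pair $(R,Q)$ satisfying Lemma 3.4(1), equation (3.1) gives

$$Pr\Big\{\Big|\sum_{J\subseteq R,\ r_0<|J|\le r}w_Q(J)\Big|>2^{-n/(20K)}\Big\}\le2n\,2^{r_0-n/(40K)}.$$

There are $2^{O(r_0\log K)}$ such pairs, and $r_0\log K+\log n=o(n/K)$. So whp none of these events occurs. For the pair supplied by Lemma 3.4,

$$\sum_{J\subseteq R,\ |J|\le r}W(Q,J)\ge2^{n-r_0}\big(2^{-r_0}-2^{-n/(20K)}\big)=2^{n-o(n)}.\qquad\square$$

**Theorem 3.1.** *Let $k\to\infty$, $k=o(n)$, and $p^*=\min\{1/2,\ n^{-1/M}\}$. For every constant $0<\varepsilon<1$, the instance $\overline N(n,k,p)$ is whp soluble if $p\le(1-\varepsilon)p^*$, and whp insoluble if $p\ge(1+\varepsilon)p^*$.*

*Proof:* If $p\le(1-\varepsilon)p^*$, then $np^M\le(1-\varepsilon)^M$, so (2.1) holds. Apply Lemma 3.5 with $r=n$. By (2.2), some point of $Q$ satisfies every function in $R$, and this point is a solution.

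Now let $p\ge(1+\varepsilon)p^*$. When $p^*=1/2$, the expected number of solutions is at most $(1-\varepsilon)^n$. Otherwise $np^M\ge(1+\varepsilon)^M\to\infty$, and whp some table is identically zero. $\square$

If $M\le\log n$, one table thus refutes a typical instance above the threshold. If $M\ge(1+\varepsilon)\log n$, then (2.1) holds for all $p\le2^{-1/(1+\varepsilon/2)}$, which is a constant greater than $1/2$. The lower bounds of the next section then apply throughout the transition.

## 4. Analysis of the Size of Refutations

For a language of length $s$ with $4n\le s\le nM$, put

$$\theta=\frac{\log(s/n)}K\in(0,1].$$

Thus $s$ bits are enough to write down $n$ tables on $\theta K$ variables each.

### 4.1 The Lower Bound

We regard the truncated count as a signed measure on the search space. Lemma 3.5 says that its total mass is large. On a refuted set, all terms of low degree cancel. The remaining terms involve so many tables that no member of the language correlates well with them.

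We use Shearer's product inequality (Chung, Graham, Frankl, & Shearer, 1986). It states that if every coordinate in $V$ belongs to at least $t$ of the sets $B_1,\dots,B_j\subseteq V$, then every nonempty $X\subseteq\{0,1\}^V$ satisfies $|X|^t\le\prod_i|X_{B_i}|$. Here $X_B$ is the projection of $X$ on $B$.

**Theorem 4.1.** *Let $k\to\infty$ and $k=o(n)$, and assume (2.1). For every $\eta>0$ there is an $\varepsilon=\varepsilon(\eta,p_0)>0$ with the following property. If $\mathcal A$ is a language of length $s$, where $4n\le s\le nM$, then whp every $(\mathcal A,\varepsilon n)$-refutation of $\overline N(n,k,p)$ has size at least $2^{(1-\theta-\eta)n}$.*

*Proof:* Choose $0<\varepsilon\le\varepsilon_0/3$ so small that

$$\delta:=3\varepsilon+3\varepsilon\log\frac{2eb}{3\varepsilon}<\frac\eta2.$$

Put $r=\lceil2\varepsilon n\rceil$ and $m=\lceil3s/(\varepsilon n)\rceil$.

**Step 1: a bound for the whole language.** Fix neighborhoods satisfying Lemma 3.1 for this $\varepsilon$, and let $|J|\ge\varepsilon n$. Suppose $X\subseteq\{0,1\}^n$ has at most $m$ projections on each scope of $J$. Apply Shearer's inequality to the projection of $X$ on the variables covered at least $(1-\varepsilon)K|J|/n$ times. At most $\varepsilon n$ variables remain, and $\log m\le\theta K+\log(4/\varepsilon)$. Therefore

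$$|X|\le2^{\varepsilon n}\,m^{n/((1-\varepsilon)K)}\le2^{(\theta+4\varepsilon)n}.$$

For a fixed $A\in\mathcal A$ and a fixed subcube $Q$, Lemma 3.2 and Markov's inequality now give

$$|W(A\cap Q,J)|\le2^{\varepsilon n}(2b)^{|J|}\,2^{(\theta/2+2\varepsilon)n}\sqrt{|A|}, \tag{4.1}$$

except with probability at most $2^{-2\varepsilon nm}\le2^{-6s}$. There are at most $2^s3^n2^n\le2^{2s}$ triples $(A,Q,J)$. So whp (4.1) holds for all of them with $|J|\ge\varepsilon n$.

**Step 2: the mass of a refuted set.** Take $R$ and $Q$ from Lemma 3.5, and define the additive set function

$$\mu(A)=\sum_{J\subseteq R,\ |J|\le r}W(A\cap Q,J).$$

Suppose $A\in\mathcal A$ is refuted by at most $\varepsilon n$ local functions. Those outside $R$ equal 1 on $Q$, so some $I\subseteq R$ with $|I|\le\varepsilon n$ refutes $A\cap Q$.

Group the terms of $\mu(A)$ according to $J'=J\setminus I$. If $|J'|\le r-|I|$, the group contains $J'\cup J''$ for every $J''\subseteq I$. By (2.2), its sum is

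$$\sum_{x\in A\cap Q}g_{J'}(x)\prod_{i\in I}\frac{f_i(x)}{1-p}=0.$$

Every other term has $\varepsilon n\le|J|\le3\varepsilon n$, and there are at most $(e/(3\varepsilon))^{3\varepsilon n}$ such terms. By (4.1),

$$|\mu(A)|\le2^{(\theta/2+\delta)n}\sqrt{|A|}. \tag{4.2}$$

**Step 3: summing over the parts.** Let $A_1,\dots,A_T$ be an $(\mathcal A,\varepsilon n)$-refutation. Then $\sum_l|A_l|=2^n$. Lemma 3.5, inequality (4.2) and the Cauchy–Schwarz inequality give

$$2^{n-o(n)}\le\sum_{l=1}^T\mu(A_l)\le2^{(\theta/2+\delta)n}\sqrt{T\,2^n}.$$

Hence $T\ge2^{(1-\theta-2\delta-o(1))n}\ge2^{(1-\theta-\eta)n}$. $\square$

Since $\eta$ is arbitrary, refutations that use $o(n)$ local functions per part have size at least $2^{(1-\theta-o(1))n}$.

### 4.2 A Matching Upper Bound

**Theorem 4.2.** *Let $k\to\infty$ and $4n\le s\le nM$. For every choice of neighborhoods there is a language $\mathcal A$ of length $s$ such that every insoluble instance with these neighborhoods has an $(\mathcal A,1)$-refutation of size at most $2^{(1-\theta+o(1))n}$.*

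*Proof:* Let $h=\lfloor\theta K\rfloor-1\ge1$. Select each variable independently with probability $\max\{0,\theta-K^{-1/4}\}$. By Hoeffding's inequality, a scope contains more than $h$ selected variables with probability at most $e^{-\sqrt K}$. Discard the variables of all such scopes. Taking expectations shows that some set $U$ has $|U\cap S_i|\le h$ for all $i$ and

$$|U|\ge\big(\theta-K^{-1/4}-Ke^{-\sqrt K}\big)n.$$

Let $\mathcal A$ consist of the sets

$$\{x:\ x\text{ agrees with }\sigma\text{ outside }U,\ \ \varphi_1(x)=\dots=\varphi_{i-1}(x)=1,\ \ \varphi_i(x)=0\},$$

where $\sigma$ is an assignment outside $U$, $i\in[n]$, and each $\varphi_j$ is any Boolean function of the variables in $U\cap S_j$. There are at most $2^n\cdot n\cdot2^{n2^h}\le2^s$ such sets.

Given an insoluble instance, classify the points by their values outside $U$ and by the first local function that vanishes on them. There are at most $n2^{n-|U|}$ classes. Each belongs to $\mathcal A$ and is refuted by one function. $\square$

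### 4.3 Search Trees, Proofs and Optimization

In the following corollaries, $k$, $\eta$ and $\varepsilon$ are as in Theorem 4.1, and (2.1) is assumed. Let $\mathcal L$ be a class of at most $2^L$ Boolean functions of $x$, where $L\ge1$, chosen independently of the table entries.

A *search tree over $\mathcal L$* tests a member of $\mathcal L$ at each internal node and branches on its value.

**Corollary 4.1.** *Let $s=\max\{4n,\ d(L+2)\}\le nM$. Whp, every search tree over $\mathcal L$ of depth at most $d$, in which the points reaching each leaf are refuted by at most $\varepsilon n$ local functions, has at least $2^{(1-\theta-\eta)n}$ leaves.*

*Proof:* The leaves partition the search space. Each leaf is specified by at most $d$ tests and their outcomes, which gives a language of length $s$. Apply Theorem 4.1. $\square$

If $d$ and $L$ are polynomial in $n$ and $k/\log n\to\infty$, then $\theta\to0$. Such a tree needs $2^{n-o(n)}$ leaves, whatever its tests are.

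A *tree-like semantic refutation over $\mathcal L$* is a rooted tree, with at most two children per node, whose nodes are labeled by members of $\mathcal L$ called lines. Each leaf line is implied by a single $f_i$. Each other line is implied by the conjunction of its children, and the root line is the constant 0. There is no restriction on depth.

**Corollary 4.2.** *Whp, every tree-like semantic refutation over $\mathcal L$ has at least $2^{(1-(\log L)/K-o(1))n}$ lines.*

*Proof:* We use the usual balancing argument (Impagliazzo et al., 1994) to turn a refutation with $T\le2^n$ leaves into a search tree. The search maintains a node $v$ whose line is known to be false, initially the root. It also maintains some nodes below $v$ whose lines are known to be true. A leaf of the subtree of $v$ is *live* if its path to $v$ contains none of these true nodes. At any point consistent with the tests so far, following false children from $v$ ends at a false live leaf. So when only one live leaf remains, a single local function refutes the current set of points.

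If there are $t\ge2$ live leaves, descend from $v$ through children with the most live leaves, until the count is first at most $2t/3$. It is then greater than $t/3$. Test the line at this node. If it is false, make the node the new $v$, and otherwise mark it true. The two outcomes partition the live leaves, and each keeps at most $2t/3$ of them.

The search tree has $T$ leaves and depth at most $\log_{3/2}T\le2n$. Corollary 4.1 applies with $s=2n(L+2)$, for which $\theta=(\log L)/K+o(1)$. If this $s$ exceeds $nM$, the claim is trivial. $\square$

For example, fix $0<c<C$, and take $k=\lceil C\log n\rceil$ and $p=0.6$. The associated formula has $O(n^{C+1})$ clauses and is whp unsatisfiable. Lines with at most $n^c$ symbols, from an alphabet of polynomial size, have $L=O(n^c\log n)$. A refutation with such lines therefore has length at least

$$2^{(1-c/C-o(1))n}.$$

This includes tree-like Frege refutations with modus ponens and that line size, because clauses and logical axioms are both allowed as leaves. The lines may equally well be circuits.

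Finally, consider the optimization version, with table entries independent and uniform on $[0,1]$. A *group bound* for a nonempty set $A$ is a quantity

$$\sum_G\ \max_{x\in A}\sum_{i\in G}f_i(x),$$

where $G$ ranges over a partition of $[n]$ into groups of size at most $\varepsilon n$. The groups may depend on $A$. Branch and bound discards $A$ when such a bound does not exceed the best value found. We reduce to binary tables by a cutoff, a device suggested by Gao and Culberson (2002).

**Corollary 4.3.** *Fix $0.82<\tau<1$, and assume (2.1) with $p=p_0=\tau$. Let $\mathcal A$ be a language of length $s$, where $4n\le s\le nM$. Whp $\max_xf(x)<0.82n$, but every partition of $\{0,1\}^n$ into members of $\mathcal A$ that have group bounds below $\tau n$ has at least $2^{(1-\theta-\eta)n}$ parts.*

*Proof:* For fixed $x$, the event $\sum_i(1-f_i(x))\le0.18n$ has probability at most $(0.18n)^n/n!\le(0.18e)^n$. Since $0.36e<1$, a union bound proves the first claim.

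Replace each entry by 1 if it is at least $\tau$, and by 0 otherwise. The result is distributed as $\overline N(n,k,\tau)$. If $A$ has a group bound below $\tau n$, then some group satisfies $\max_{x\in A}\sum_{i\in G}f_i(x)<\tau|G|$. This group refutes $A$ in the binary instance, and Theorem 4.1 applies. $\square$

## 5. Implications and Conclusions

The easy transition of the uniform probability model depends on the tables being very small. Beyond $k=\log\log n+O(1)$, the threshold is at $1/2$ and no small sub-problem accounts for it. With $k$ a large multiple of $\log n$, the instances still have polynomial size, and tree-like proofs with short lines need almost $2^n$ lines to refute them. The model can therefore supply hard test problems for tree search.

The results also limit what can be gained by recognizing approximate components. A tree search may inspect the entire instance, choose any decomposition that its language can express, and solve sub-problems of sublinear size for free. Theorems 4.1 and 4.2 show that its exponent is still no better than that of fixing variables until the remaining tables can be written down. By Corollary 4.3, the lower bound persists for certifying even a loose bound on the optimum of a real-valued landscape with group bounds.

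Some limit on the description of a case is necessary. A tree that tests the clauses one after another refutes every insoluble instance with at most $nM+1$ leaves, because its last leaf is empty. Our theorems do not cover proofs that reuse derived lines, as clause learning does, or Frege proofs of unrestricted line size. They also do not bound the cost of finding a solution below the threshold. The main question we leave open is whether an exponential lower bound survives when short lines may be reused.
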